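\documentclass{ifacconf}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\begin{document}
\begin{frontmatter}
\title{A Cost Gap between Periodic and Aperiodic Traffic Light Plans in
Stochastic Flow Models of Tandems and of Turn-Free Networks with Rational
Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We ask whether the best fixed-time traffic light plans are periodic when each
intersection may choose its own cycle length. We use a Stochastic Flow Model
(SFM) with positive clearance times and without turns, blocking or bounds on
green lengths. Flow rates are independent over time slots and have bounded
densities, discharge can be arbitrarily slow, and the cost is the long-run mean
queue content. For any number of intersections in tandem, and for connected
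networks with rational transit and clearance times, we prove that every locally
optimal plan is periodic. We also prove a gap: all plans within some
$\varepsilon>0$ of the optimal cost use one of finitely many vectors of rational
cycle ratios. This holds for every demand that can be stabilized, and it survives
small changes of the delays and slight platoon dispersion. Every positive
rational is the optimal ratio of some two-intersection network. With constant
rates the conclusion fails, and the optimal ratio can be the golden mean.
\end{abstract}
\end{frontmatter}

\section{Introduction}

A fixed-time solution of the Traffic Light Control (TLC) problem assigns green
lengths and an offset to each intersection. Nothing in the problem requires the
cycle lengths of neighboring lights to be related. If their ratio is irrational,
the lights drift through all relative positions and the network never repeats
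itself. Coordination methods usually exclude this from the start by imposing a
common period. The purpose of this paper is to determine when a common period
is a consequence of optimality.

Most analyses take the period as given. Offsets for heavy flow are studied in
\cite{Newell64}. For deterministic flow on a one-way street, \cite{Bavarez67}
show that running some lights at one half or one third of the main cycle can
improve on a common cycle. Convergence to a periodic orbit under a common period
is proved in \cite{Mura15}, and the orbit is computed in \cite{Hosseini17}.
Stochastic networks of fixed-cycle lights are evaluated in \cite{Boon18}. In
inventory theory, integer ratios of order intervals are known to be nearly optimal
(\cite{Roundy85}). Periodic minimizers also occur for typical parameters in
models of crystals (\cite{Aubry83}) and in ergodic optimization
(\cite{Contreras16}), where exceptional parameters have aperiodic minimizers. We
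know of no published result that derives the periodicity of a signal plan from
its optimality over all real cycle lengths.

In \cite{Geng12}, the green lengths of two tandem intersections are tuned
independently by Infinitesimal Perturbation Analysis (IPA) of a Stochastic Flow
Model (SFM). The method is extended to arteries with transit delays in
\cite{Chen23}. The simulations of \cite{Geng12} show that the two optimized
cycles come out nearly equal, although this was not imposed. Here we prove a
general law of this kind, with commensurability in place of equality. We keep
the assumptions of no turns and no blocking. We use the long-run cost, clearance
times instead of bounds on the green lengths, and random rates and weights
subject to (A1)--(A3) below. For tandems, and for connected networks with
rational transit and clearance times, every local minimizer is periodic.
Moreover, all aperiodic plans, and all plans with very long periods, exceed the
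optimal cost by a fixed amount. Within these assumptions there is no exceptional
set of demands or weights.

The proof compares two quantities. By Dirichlet's theorem, an irrational cycle
ratio is within $q^{-2}$ of some $p/q$. At an optimum, moving to $p/q$ costs about
$q^{-4}$ on average over the offsets. We can then arrange that, about once in $q$
cycles, a platoon reaches a light exactly as it turns red. This creates a concave
kink in the cost, which yields a larger gain. The main difficulty is that
the cost also has convex kinks, which might cancel this one. We exhibit a
perturbation of the green lengths that leaves all the convex kinks inactive.

In Section 2, we describe the SFM and state the main theorems. Section 3
estimates second differences of the cost, and Section 4 uses these estimates to
prove the theorems. Section 5 gives two-intersection examples that show the
limits of the results, and Section 6 concludes.

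\section{Problem Formulation}

There are $N\geq2$ intersections. Intersection $i$ alternates between two phases
with GREEN lengths $\theta_{i,1},\theta_{i,2}>0$. Each phase is followed by an
all-RED clearance interval of fixed length $\ell_i>0$. Set
\[
C_i=\theta_{i,1}+\theta_{i,2}+2\ell_i,\quad \omega_i=1/C_i,\quad
s_i=\theta_{i,1}\omega_i .
\]
Given an offset $\phi_i\in\R/\Z$, phase 1 is GREEN when $\phi_i+\omega_it$
modulo 1 lies in $[0,s_i)$. Phase 2 is GREEN when it lies in
$[s_i+\ell_i\omega_i,1-\ell_i\omega_i)$. A \emph{plan} is a triple
$z=(\omega,s,\phi)$. For $\psi\in\R^N/\Z^N$, we write $z+\psi$ for
$(\omega,s,\phi+\psi)$.

Traffic follows finitely many \emph{routes}. A route visits $m\geq1$ distinct
intersections and has its own queue at each of them. We assume that: $(i)$ There
are no turns, so flow stays on its route, and a route is served by the same phase
at all its intersections. $(ii)$ Storage is unlimited. $(iii)$ The transit time
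from the first to the $n$th light of a route is a constant $\tau_n$, with
$0=\tau_1\leq\dots\leq\tau_m$. $(iv)$ Each phase of each intersection serves some
route, and the graph joining intersections that are consecutive on a route is
connected. Grids of one-way and two-way streets are examples. The network is a
\emph{tandem} if only one route has $m\geq2$.

We suppress the route index. Let $u_n(t)$ be the GREEN indicator of queue $n$,
$h_n(t)$ its discharge rate, and $\alpha(t)$ the arrival rate of the route. The
network starts empty, and the queue contents obey
\begin{align*}
\dot x_n(t)&=\alpha_n(t)-\beta_n(t),\\
\beta_n(t)&=\begin{cases}h_n(t)u_n(t)&\text{if }x_n(t)>0,\\
\min\{\alpha_n(t),h_n(t)u_n(t)\}&\text{if }x_n(t)=0,\end{cases}
\end{align*}
where $\alpha_1=\alpha$ and $\alpha_{n+1}(t)=\beta_n(t-\tau_{n+1}+\tau_n)$. The
cost is
\[
J(z)=\liminf_{T\to\infty}\frac1T\,E\int_0^T\sum_{\rm routes}\sum_{n=1}^m
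w_nx_n(t)\,dt .
\]
The rates and weights satisfy the following conditions.

\textbf{(A1)} The processes $\alpha$ and $h_n$ of all routes are independent. Each
is constant on the slots of its own grid $\xi+\Delta\Z$, with $\xi$ uniform on
$[0,\Delta]$. Its slot values are i.i.d., independent of $\xi$, nonnegative and
bounded, and they have a bounded density. The slot length and the density may
depend on the process.

\textbf{(A2)} On a route with $m\geq2$, the support of the law of each $h_n$
contains $0$.

\textbf{(A3)} All weights are positive, and $w_2\geq\dots\geq w_m$ on each route.

Under (A2), very slow discharge may be as unlikely as desired. Condition (A3)
covers total delay, and it allows arbitrary positive weights when $N=2$.

A plan is \emph{stable} if at every queue the GREEN fraction times $Eh_n$ exceeds
$E\alpha$. We assume that a stable plan exists. A plan is \emph{periodic} if
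$\omega$ is proportional to a vector of positive integers with greatest common
divisor 1. The largest of these integers is the \emph{order} of the plan, so a
common cycle has order 1. Let $\F$ be the subfield of $\R$ generated by all the
$\tau_n$ and $\ell_i$. If these times are integer multiples of a common unit, we
measure time in that unit and have $\F=\Q$.

\begin{thm}\label{local}
Assume (A1)--(A3), and let the stable plan $z$ be a local minimizer of $J$. Then
$C_i/C_j\in\F$ for all $i,j$. If $\F=\Q$ or the network is a tandem, then $z$ is
periodic.
\end{thm}

\begin{thm}\label{gap}
Assume (A1)--(A3), and suppose that $\F=\Q$ or the network is a tandem. Then $J$
attains its infimum $J^*$, and there are $\varepsilon>0$ and $Q<\infty$ such that
every plan with $J(z)\leq J^*+\varepsilon$ is periodic of order at most $Q$. One
pair $(\varepsilon,Q)$ serves for all real $(\tau,\ell,w)$ sufficiently close to
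the given values.
\end{thm}

In particular, for any network and fixed rates and weights as above, the gap
holds on an open dense subset of the values of $(\tau,\ell)$ that admit a stable
plan.

\section{Perturbation Analysis}

Unless stated otherwise, plans range over a compact set of stable plans. The
letters $K$ and $c$ denote large and small positive constants, which may depend
on this set and on the network and may change from line to line.

\subsection{State Representation}

We read queue $n$ of a route at time $t+\tau_n$. This removes the transit times
from the dynamics and does not change the law of the rates. If queue $n$ is at
intersection $i$, the switching times of $u_n$ become
\begin{equation}\label{times}
t=(k+e-\phi_i)/\omega_i-\sigma,\qquad k\in\Z .
\end{equation}
For the start and end of phase 1, $(e,\sigma)$ is $(0,\tau_n)$ and $(s_i,\tau_n)$
respectively. For phase 2, it is $(s_i,\tau_n-\ell_i)$ and $(0,\tau_n+\ell_i)$.

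Put $y_0=\alpha$ and $y_k=h_ku_k$. We call $y_k$ the rate of \emph{level} $k$ and
regard level 0 as always GREEN. A \emph{path} is a nondecreasing function $\gamma$
of time with values in $\{0,\dots,n\}$. Its \emph{price} is
$\int y_{\gamma(t)}(t)\,dt$. With $D_0(t)=\int_0^ty_0$, cumulative departures
satisfy
\begin{equation}\label{reflect}
D_k(t)=\min_{0\leq v\leq t}\Big\{D_{k-1}(v)+\int_v^ty_k\Big\}.
\end{equation}
Iterating gives the standard path formula for queues in series (see
\cite{Glynn91} and \cite{LeBoudec01}). If the route is empty at time $-L$, then
$x_1+\dots+x_n$ at time 0 equals
\begin{equation}\label{path}
X_n^L=\int_{-L}^0y_0-M,\qquad M=\min_\gamma\int_{-L}^0y_{\gamma(t)}(t)\,dt .
\end{equation}
Moving switching times changes the price of any path, and hence $M$, by at most
$K$ times their total displacement. With $w_{m+1}=0$, define
\begin{equation}\label{F}
F^L(z)=\sum_{\rm routes}\sum_{n=1}^m(w_n-w_{n+1})\,EX_n^L .
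\end{equation}

\begin{lem}\label{tail}
As $L\to\infty$, $X_n^L$ increases to a limit $X_n^\infty$, and
$E[X_n^\infty-X_n^L\mid\text{grids}]\leq Ke^{-L/K}$ for $L\geq0$. The function
$F=\lim F^L$ changes by at most $K\delta\log^2(1/\delta)$ when $(z,\tau,\ell,w)$
changes by a small amount $\delta$.
\end{lem}

\begin{pf}
By (\ref{path}), $X_n^L$ is the maximum of $\int_{-v}^0(y_0-y_\gamma)$ over
$0\leq v\leq L$ and over paths on $[-v,0]$ that avoid level 0. Given the grids,
each such integral is a sum of at most $K(v+1)$ independent bounded variables. By
stability its mean is at most $K-v/K$. Rounding $v$ and the jump times to integers
changes it by at most $K$, and leaves at most $K(k+2)^n$ paths with
$v\in[k,k+1]$. By Hoeffding's inequality, the probability that some integral with
$v\in[k,k+1]$ is positive is at most $Ke^{-k/K}$. These integrals are at most
$K(k+1)$. Summing over $k\geq\lfloor L\rfloor$ proves the first claim.

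A change of size $\delta$ moves each of the at most $KL$ relevant switching times
by at most $KL\delta$. Thus $F^L$ changes by at most $KL^2\delta$. Take
$L=K\log(1/\delta)$. \qed
\end{pf}

Let $G(\omega)$ be the closure of $\R\omega$ in $\R^N/\Z^N$. By the
Kronecker--Weyl theorem, it is a subtorus in which $t\omega$ is equidistributed.
Its tangent space is the common kernel of the rational linear forms that vanish
at $\omega$. The expected weighted content at time $t$ is $F^t(z+t\omega)$, so
Lemma \ref{tail} gives
\begin{equation}\label{haar}
J(z)=J_{G(\omega)}(z),\qquad J_G(z):=\int_GF(z+\psi)\,d\psi ,
\end{equation}
where $d\psi$ is Haar probability measure. For a fixed subtorus $G$, the function
$J_G$ is continuous. If $G\supseteq G(\omega)$, then $J_G(z)$ is also the mean of
$J(z+\psi)$ over $\psi\in G$.

\begin{lem}\label{proper}
For each $B<\infty$, the set of all plans with $J\leq B$ lies in a compact set of
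stable plans. This set can be chosen locally uniformly in $(\tau,\ell,w)$.
\end{lem}

\begin{pf}
By (\ref{path}), the content of a route at time $t$ is at least
$(\int_{t-v}^t(y_0-y_n))^+$ for all $v\leq t$ and all $n$. One phase of
intersection $i$ is RED for at least half of the cycle. Taking $v$ to be the
elapsed RED time gives $J\geq cC_i$. Hence $2\ell_i\leq C_i\leq K$.

Let $\mu$ be the mean capacity of queue $n$ minus $E\alpha$. By Jensen's
inequality, the mean content of the route is at least
\[
E\Big(\int_{t-v}^t(\alpha-E\alpha)\Big)^+-\mu^+v-K .
\]
The first term is at least $c\sqrt v$ for large $v$, by the central limit theorem.
Choosing $v$ large in terms of $B$ gives $\mu\geq1/v$. \qed
\end{pf}

\subsection{Event Time Perturbations}

Fix a route and an index $n$. Let $\eta>0$ be small and set $L=\log^2(1/\eta)$, so
that $|F-F^L|\leq\eta^3$. We write $A\lesssim B$ for $A\leq KL^KB$.

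The \emph{breakpoints} are $-L$, $0$, and the switching times and slot boundaries
of levels $0,\dots,n$ in $[-L-1,1]$. There are at most $KL$ of them. They cut
$[-L,0]$ into \emph{cells} on which all rates are constant. The minimum in
(\ref{path}) is attained by a \emph{cell path}, meaning one that is constant on
each cell. Indeed, within each cell any path can be replaced by the cheapest level
that it visits there.

Optimal paths need not be unique, since all RED levels have rate zero. The
\emph{trace} of a cell path records, for each cell, the level used if that level
is GREEN, and a blank otherwise. The trace determines the price. The next lemma
excludes near ties by using bounded densities, as is done in the analysis of
random optimization problems (e.g., \cite{Beier06}).

\begin{lem}\label{trace}
Fix the grids, and suppose that all cells have length at least $r$. Outside an
event of probability $\lesssim\epsilon/r$, all cell paths of price at most
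$M+\epsilon$ have the same trace.
\end{lem}

\begin{pf}
There are at most $(KL)^n$ cell paths, and their prices are linear forms in the
slot values. Exclude the event that the difference of two prices has a coefficient
of modulus at least $r$ and a value of modulus at most $\epsilon$. By (A1), this
event has probability $\lesssim\epsilon/r$.

Suppose $\gamma,\gamma'$ have price at most $M+\epsilon$ and their traces first
differ on the cell $I$. We may assume $\gamma<\gamma'$ on $I$. If $\gamma$ uses a
GREEN level on $I$, then $\gamma'$ never uses that level from $I$ onward. Its slot
value on $I$ then has coefficient at least $r$ in the price difference, which is
excluded.

Otherwise $\gamma$ is RED and $\gamma'$ is GREEN on $I$. Follow $\gamma$ to the end
of $I$ and $\gamma'$ afterward. This path is cheaper than $\gamma'$ by $|I|$ times
one slot value, hence by more than $\epsilon$. Its price is then below $M$, a
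contradiction. \qed
\end{pf}

Now assign a displacement of modulus at most $\eta$ to each switching time. Let
$M^+$ and $M^-$ be the minima after adding and after subtracting these
displacements, and set
\[
S=M^++M^--2M .
\]
We always have $|S|\leq KL\eta$.

Two sums over pairs of breakpoints will measure how crowded they are. Coinciding
breakpoints are counted separately, and $x$ denotes the distance within a pair.
Let $\Xi_0$ be the sum of $\min\{1,\eta/x\}$ over all pairs, except pairs of
coinciding switching times with equal displacements. Put
$\chi(t)=\min\{t,1/t\}$ and $\chi(0)=0$. Let $\Xi$ be the sum of $\chi(x/\eta)$
over pairs of switching times, plus the sum of $\min\{1,\eta/x\}$ over all other
pairs.

\begin{lem}\label{smooth}
$E|S|\lesssim\eta\,E\Xi_0$.
\end{lem}

\begin{pf}
Fix the grids. If $\Xi_0\geq1/4$, use $|S|\leq KL\eta$. Otherwise, coinciding
breakpoints move together and distinct ones are at least $\eta/\Xi_0>4\eta$ apart.
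The cells therefore persist. The price of each trace is affine in the displacement
and changes by at most $KL\eta$. Apply Lemma \ref{trace} with $\epsilon=2KL\eta$.
Outside an event of probability $\lesssim\Xi_0$, one trace attains all three
minima, and then $S=0$. \qed
\end{pf}

We say that lights $k$ and $k+1$ of the route have a \emph{contact} at time $b$ if
$u_k$ turns GREEN and $u_{k+1}$ turns RED at $b$.

\begin{lem}\label{kink}
Suppose that all GREEN ends have displacement $\eta$ and all GREEN starts have
displacement $0$, or the reverse. There is a constant $W$ such that
\[
ES\geq c\,\eta\,\mathbf 1_{\rm con}-KL^K\eta\,E\Xi .
\]
Here $\mathbf 1_{\rm con}=1$ if two of the first $n$ lights have a contact in
$[-W-1,-W]$, and $\mathbf 1_{\rm con}=0$ otherwise.
\end{lem}

\begin{pf}
\textbf{(1)} \emph{Merging close events.} Grids with $\Xi>L^{-2}$ are accounted for
by the error term. For the other grids, two switching times are either within
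$\eta\Xi$ or at least $\eta/\Xi$ apart. All other pairs of breakpoints are at least
$\eta/\Xi$ apart. Move each cluster of close switching times to one of its members,
keeping a chosen contact in place if there is one. This changes $S$ by at most
$KL\eta\Xi$, and all cells now have length at least $\eta/(2\Xi)$. In steps (2)
and (3) we work outside the event of Lemma \ref{trace} with $\epsilon=KL\eta$. That
event has probability $\lesssim\Xi$.

\textbf{(2)} \emph{The inequality $S\geq0$.} Let $b\in(-L,0)$ be a switching time,
and let $y_k^-,y_k^+$ be the rates of level $k$ just before and after $b$. One
perturbed problem cuts a short cell of length $\eta$ from the cell to the left of
$b$. The other cuts one from the cell to the right. On the short cell, every level
$k$ has rate $\max\{y_k^-,y_k^+\}$ in the problem with longer GREEN intervals, and
rate $\min\{y_k^-,y_k^+\}$ in the other problem.

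Take an optimal cell path of either perturbed problem. Its levels on the long cells
define a path $\gamma$ of the unperturbed problem with price at most $M+KL\eta$. So
$\gamma$ has the optimal trace and is itself optimal. Let $y_*^-,y_*^+$ be the rates
that this trace pays just before and after $b$.

The level $k$ used on the short cell lies between the levels of $\gamma$ on the two
sides of $b$. Thus $\gamma$ could be modified to use level $k$ briefly on either
side of $b$. Optimality gives $y_k^-\geq y_*^-$ and $y_k^+\geq y_*^+$. The
contribution of $b$ to $S$ is therefore at least
\begin{equation}\label{super}
\eta\big(\max\{y_*^-,y_*^+\}+\min\{y_*^-,y_*^+\}-y_*^--y_*^+\big)=0 .
\end{equation}

\textbf{(3)} \emph{The gain at a contact.} Let lights $k,k+1$ have the chosen
contact at $b\in[-W-1,-W]$. Choose $d\in(0,1]$ so that all GREEN and RED intervals
last at least $d$, also after step (1). Choose $a>0$ so that every slot value
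exceeds $a$ with positive probability. For constants $B,W,a'$, to be fixed in this
order, let $\mathcal A$ be the following event.
\begin{itemize}
\item The last slot boundary $b'$ of $h_k$ before $b$ and the first slot boundary
$b''$ of $h_{k+1}$ after $b$ are both within $d$ of $b$.
\item On $[b-W,0]$, all of $\alpha,h_1,\dots,h_n$ are at least $a$, except that
$h_k\leq a'$ before $b'$ and $h_{k+1}\leq a'$ after $b''$.
\item Starting empty at $-L$, the first $n$ queues hold at most $B$ at time $b-W$.
\end{itemize}
By (A1) and (A2), the first two conditions have probability at least $c$. The slots
involved extend at most one slot length before $b-W$. By Lemma \ref{tail}, the
conditional mean of the content in the third condition is thus bounded,
independently of $W$ and $a'$. Take $B$ to be twice this bound. Then
$\Pr(\mathcal A)\geq c$. After step (1), the content is at most $B+1$.

A path has at most $n$ jumps. We can therefore choose $W\geq1$ so that, in any
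interval of length $W$, every path spends more than $(B+2)/a$ time on GREEN levels.
Finally choose $a'>0$ with $a'(2W+1)<\min\{1,ad\}$.

On $\mathcal A$, consider the path that uses level 0 until $b-W$, level $k$ until
$b$, and level $k+1$ afterward. It pays at most 1 on $[b-W,0]$. By (\ref{path}), no
path saves more than $B+1$ relative to it before $b-W$. Hence an optimal path pays
at most $B+2$ on $[b-W,0]$. By the choice of $W$, it must use level $k$ during
$(b-W,b)$ and level $k+1$ during $(b,0)$.

Let $v$ be the time at which it jumps from $k$ to $k+1$. If $v\neq b$, moving the
jump to $b$ saves at least $a|v-b|$ when $|v-b|\leq d$. Otherwise it saves at least
$ad-a'(W+1)>0$. Thus $v=b$, and $y_*^-=y_*^+=0$. In the problem with longer GREEN
intervals, the short cell at $b$ is spent on level $k$ or $k+1$, at a rate of at
least $a$. This improves (\ref{super}) to $a\eta$ on $\mathcal A$. Taking
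expectations completes the proof. \qed
\end{pf}

\subsection{Cost Perturbations}

Let $z^{\eta}$ be the plan obtained from $z$ by replacing every $s_i$ by
$s_i+\eta\omega_i$. This moves $\eta$ units of GREEN time from phase 2 to phase 1
throughout the network. By (\ref{times}), on each route it displaces the switching
times as in Lemma \ref{kink}.

The switching times of a light form two arithmetic progressions. Take two distinct
progressions on one route whose cycle lengths $C,C'$ are commensurate. Their
\emph{spacing} $\lambda>0$ is defined by $C\Z+C'\Z=\lambda\Z$. Their
\emph{separation} $r\in[0,\lambda/2]$ is the least distance between their points.
Summing over all such pairs on all routes, set
\[
\mathcal E(z,\eta)=\eta+\sum\lambda\,\chi(r/\eta).
\]

\begin{lem}\label{concave}
Suppose that two consecutive lights of a route have commensurate cycles with
spacing $\lambda_0$ and have a contact. Then
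\[
J(z^{\eta})+J(z^{-\eta})-2J(z)\leq-c\lambda_0\eta+KL^K\eta\,\mathcal E(z,\eta).
\]
In particular, $z$ is not a local minimizer of $J$.
\end{lem}

\begin{pf}
We average over the position of the window, that is, over $z+t\omega$. We first
show that the average of $E\Xi$ is $\lesssim\mathcal E$.

For a commensurate pair of progressions, the differences form the set
$r+\lambda\Z$, up to sign. Each occurs once per period $CC'/\lambda$. The pair thus
contributes at most $KL\lambda\sum_k\chi(|r+k\lambda|/\eta)$, summed over
$|k|\leq KL/\lambda$. For $k\neq0$ we have $|r+k\lambda|\geq|k|\lambda/2$. These
terms contribute at most
\[
KL\int_0^{KL}\min\{1,2\eta/x\}\,dx\lesssim\eta .
\]
Two points of one progression or one grid are at least $c$ apart, as are the two
ends of the window. For all remaining pairs, the distance has an averaged intensity
of at most $KL$. This follows from equidistribution or from the uniform grid
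origins. All these pairs contribute $\lesssim\eta$.

Now use (\ref{path}) and (\ref{F}), noting that $M$ enters with a minus sign. For
$n=1$ we have $\Xi_0=\Xi$, and Lemma \ref{smooth} bounds the term whatever the sign
of $w_1-w_2$. For $n\geq2$ the coefficients are nonnegative by (A3), and Lemma
\ref{kink} applies. The coefficient for $n=m$ is positive. Contacts recur with
period at most $K/\lambda_0$, so for this term $\mathbf 1_{\rm con}$ has average at
least $c\lambda_0$. This proves the inequality.

For fixed $z$, we have $\mathcal E=O(\eta)$ as $\eta\to0$. The right side is then
negative for small $\eta$. \qed
\end{pf}

We next vary the cycle lengths. Fix a stable plan $z$, lift $\phi$ to $\R^N$, and
let $V$ be the tangent space of $G=G(\omega)$. Group the intersections into
\emph{classes} with commensurate cycles. Within a class, write $\omega_i=\rho_i\nu$
with fixed rational $\rho_i$. Every vector of $V$ has this form on the class, with
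some other value of $\nu$. By (\ref{times}), two switching times of one class on
one route coincide when
\begin{equation}\label{coin}
\frac{k+e-\phi_i}{\rho_i}-\frac{k'+e'-\phi_j}{\rho_j}=\nu(\sigma-\sigma').
\end{equation}
This is an affine equation over $\F$ in the variables $(\nu,s,\phi)$ of the class.
Let $\mathcal H$ be the affine space of all $(\omega',s',\phi')$ with $\omega'\in V$
that satisfy every equation (\ref{coin}) holding at $z$.

Call a class \emph{pinned} if its equations determine $\nu$. In that case
$\nu\in\F$, since a consistent linear system over $\F$ has a solution over $\F$.
Otherwise its equations are solvable for every $\nu$. The frequency vectors of
$\mathcal H$ therefore fill $\omega+V_0$, where
\[
V_0=\{v\in V:\ v_i=0\text{ for all $i$ in pinned classes}\}.
\]
The subspace $V_0$ is rational.

In a tandem, no class is pinned. To see this, label the phases so that the main
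route uses phase 1. Its equations involve only the quantities $s_i$ and
$\phi_i+\omega_i\tau_n$, which can be held fixed as $\nu$ varies. The other routes
have no coincidences.

\begin{lem}\label{detune}
If $z+\zeta\in\mathcal H$ and $\delta=|\zeta|$ is small, then
\[
|J_G(z+\zeta)+J_G(z-\zeta)-2J_G(z)|\leq K\delta^2\log^K(1/\delta),
\]
where $K$ may depend on $z$.
\end{lem}

\begin{pf}
Take $\eta=\delta\log^3(1/\delta)$ and $\psi\in G$. Adding $\pm\zeta$ to $z+\psi$
moves each switching time near the window by a linear term of modulus at most
$KL\delta\leq\eta$. The remainder is at most $KL\delta^2$. Dropping the remainders
changes each minimum by at most $KL^2\delta^2$.

On each class, $\psi$ acts as a common shift of time. Hence coinciding switching
times of one class have equal displacements, by the definition of $\mathcal H$.
Distinct ones are at least $c$ apart, because their differences lie in finitely
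many cosets of discrete subgroups of $\R$. For $i,j$ in different classes,
$(\psi_i,\psi_j)$ is uniform on $\R^2/\Z^2$. Counting pairs as in Lemma
\ref{concave}, the average of $E\Xi_0$ over $\psi$ is $\lesssim\eta$. Lemma
\ref{smooth} now gives the result. \qed
\end{pf}

\section{Optimal Cycle Lengths}

\subsection{Proof of Theorem \ref{local}}

Define $G,V,\mathcal H,V_0$ for the local minimizer $z$, and put $J_0=J(z)$. Let
$i,j$ be consecutive on a route, with $\kappa=\omega_j/\omega_i$ irrational. We
claim that
\begin{equation}\label{claim}
v_i=v_j=0\quad\text{for all }v\in V_0 .
\end{equation}
The claim implies that, on $V$, the coordinates $v_i,v_j$ are rational combinations
of the pinned coordinates. Then $\omega_i,\omega_j\in\F$. In a tandem the claim is
impossible, since $\omega\in V=V_0$. The theorem thus follows from (\ref{claim})
and connectedness.

Suppose that (\ref{claim}) fails. Since $V_0$ is rational and $\kappa$ is not, some
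rational $v^0\in V_0$ has $v^0_j\neq\kappa v^0_i$. We construct plans converging to
$z$ that cost less than $J_0$.

\textbf{(1)} \emph{The cost of moving in $\mathcal H$.} Outside countably many
proper affine subspaces of $\mathcal H$, we have $G(\omega')=G$ and hence $J_G=J$.
By continuity, $J_G\geq J_0$ on a neighborhood of $z$ in $\mathcal H$. Applying this
to $z-\zeta$ in Lemma \ref{detune} gives
\begin{equation}\label{loss}
J_G(z+\zeta)\leq J_0+K\delta^2\log^K(1/\delta).
\end{equation}

\textbf{(2)} \emph{Adding one rational relation.} By Dirichlet's theorem, there are
coprime $p,q$ with $q$ arbitrarily large and $|\kappa-p/q|<q^{-2}$. Constants below
do not depend on $q$. Let $f(v)=qv_j-pv_i$. Then $|f(\omega)|\leq K/q$ and
$|f(v^0)|\geq cq$. So the section of $\mathcal H$ defined by $f(\omega')=0$ contains
a plan $z_q$ within $Kq^{-2}$ of $z$. Write $\omega^q$ for its frequency vector. By
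avoiding countably many proper affine subspaces, we choose $z_q$ so that every
rational form vanishing at $\omega^q$ vanishes on the whole section.

Such a form $g$ equals $\mu f$ on $\omega+V_0$ for some $\mu$, and
$\mu=g(v^0)/f(v^0)$ is rational. The rational form $g-\mu f$ vanishes at $\omega$,
so
\begin{equation}\label{forms}
g=\mu f\quad\text{on }V .
\end{equation}
Thus $G(\omega^q)$ has tangent space $V\cap\ker f$.

The projection of $V$ on coordinates $i,j$ is $\R^2$. Fix integer vectors
$v^1,v^2\in V$, independent of $q$, that project to $(0,d_0)$ and $(d_0,0)$ with
$d_0\geq1$. Then $f(v^1)=qd_0$. Since $p,q$ are coprime, some integer combination
$v^3$ of $v^1,v^2$ has $f(v^3)=d_0$. We draw two conclusions.

First, $v^1/q-v^3\in V\cap\ker f$, and so $v^1/q\in G(\omega^q)$.

Second, suppose that intersections $k,l$ are incommensurate at $z$ but satisfy
$q'\omega^q_l=p'\omega^q_k$ with $p',q'$ coprime. For $g(v)=q'v_l-p'v_k$, equation
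(\ref{forms}) holds with $\mu\neq0$. Thus $\mu d_0=g(v^3)$ is a nonzero integer, and
$|g(v^1)|\geq q$. As $p'/q'$ is bounded, we get $q'\geq q/K$. The spacing $C_l/q'$
of any newly commensurate pair is therefore at most $K/q$.

\textbf{(3)} \emph{All offsets are almost optimal.} Set
\[
\Phi(t)=J(z_q+tv^1)-J_0 .
\]
By step (2), $\Phi$ has period $1/q$. It is nonnegative for large $q$, since $z$ is
a local minimizer. As $V=(V\cap\ker f)\oplus\R v^1$, its mean over a period is
$J_G(z_q)-J_0$. By (\ref{loss}), this mean is at most $Kq^{-4}\log^Kq$.

The average of $\Phi$ over any interval of length $q^{-5/2}$ is at most $q^{3/2}$
times its mean. By Lemma \ref{tail}, $\Phi$ varies by at most $Kq^{-5/2}\log^2q$ on
such an interval. Hence
\begin{equation}\label{flat}
\max_t\Phi(t)\leq Kq^{-5/2}\log^Kq .
\end{equation}

\textbf{(4)} \emph{Using a contact.} As $t$ runs over $[0,1/q]$, light $i$ stays
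fixed and light $j$ shifts by $d_0C_j/q$. Their spacing is $\lambda_0=C_j/q$. So for
some such $t$, they have a contact under the plan $\hat z=z_q+tv^1$.

Consider $\mathcal E(\hat z,\eta)$. A pair of progressions that was commensurate at
$z$ still has separation $0$ or at least $c$, because $z_q\in\mathcal H$ and
$tv^1\in G$. It contributes at most $K\eta$. Every other pair in the sum has
$\lambda\leq K/q$, but its separation is unknown. We choose $\eta$ to avoid all
these separations.

Let $P$ be the total number of pairs of progressions, and consider the $P+1$ values
\[
\eta=q^{-6/5-k/(5P)},\qquad k=0,\dots,P .
\]
A given $r$ satisfies $\chi(r/\eta)>q^{-1/(10P)}$ for at most one of them. One of
these values therefore gives
\[
\mathcal E(\hat z,\eta)\leq Kq^{-6/5}+Kq^{-1-1/(10P)} .
\]
Since $L\leq K\log^2q$, the error term in Lemma \ref{concave} is $o(\eta/q)$. Also
$\eta/q\geq q^{-12/5}$. Together with (\ref{flat}), that lemma yields
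\[
\min_{\pm}J(\hat z^{\pm\eta})\leq J_0+Kq^{-5/2}\log^Kq-cq^{-12/5}.
\]
The right side is less than $J_0$ for large $q$, while $\hat z^{\pm\eta}\to z$. This
contradiction proves (\ref{claim}). \qed

\subsection{Proof of Theorem \ref{gap}}

Take any sequence of plans with $J(z_k)\to J^*$. By Lemma \ref{proper}, we may
assume that $z_k$ converges to a stable plan $z$. Let $\Lambda_k$ be the group of
integer vectors orthogonal to the frequency vector of $z_k$. Pass to a subsequence
along which each integer vector is eventually in $\Lambda_k$ or eventually outside
it. The vectors of the first kind form a group $\Lambda$. It is finitely generated,
so $\Lambda\subseteq\Lambda_k$ for large $k$.

Let $G$ be the subtorus whose tangent space $V$ is orthogonal to $\Lambda$. Then
$\omega\in V$. The Haar measures associated with $z_k$ converge weakly to that of
$G$, because their Fourier coefficients converge. Thus (\ref{haar}) gives
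$J_G(z)=J^*$. The continuous function $\psi\mapsto J(z+\psi)$ is at least $J^*$ and
has mean $J^*$ on $G$. So every $z+\psi$ with $\psi\in G$ is optimal. In particular
the infimum is attained, for any values of $\tau$ and $\ell$.

Suppose that no pair $(\varepsilon,Q)$ exists. We can then choose each $z_k$ to be
aperiodic or of order greater than $k$. This forces $\dim V\geq2$, since otherwise
the frequency vectors would eventually lie on one rational line. Take $v\in V$ not
proportional to $\omega$. By connectedness, some consecutive lights $i,j$ have
$v_i/\omega_i\neq v_j/\omega_j$. They have a contact under $z+tv$ for a suitable
$t$. This plan is optimal, so it is periodic by Theorem \ref{local}. That
contradicts Lemma \ref{concave}.

Finally, change $(\tau,\ell,w)$ slightly. By Lemma \ref{proper}, the near-optimal
plans of both problems lie in one compact set of stable plans. On this set $J$
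changes by at most $\varepsilon/4$, by Lemma \ref{tail} and (\ref{haar}). A plan
within $\varepsilon/2$ of the new optimum is then within $\varepsilon$ of the old
one. Replacing $\varepsilon$ by $\varepsilon/2$ proves the last assertion. \qed

\subsection{Consequences}

Under the hypotheses of Theorem \ref{gap}, suppose that a tuning procedure returns
a random plan in which some ratio $C_i/C_j$ has an atomless law. Its long-run cost
then exceeds $J^*+\varepsilon$ w.p.~1, however close the plan is to an optimal one.
A gradient iteration on independent green lengths can approach $J^*$ only if it
eventually makes the ratios exactly rational. On the other hand, only finitely many
ratio vectors need to be examined. For each of them, $J$ is continuous on the
stable plans, by (\ref{haar}).

The gap also withstands \emph{platoon dispersion}. By this we mean that the flow on
each link is convolved with a probability law on $[0,\infty)$.

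\begin{cor}
Under the hypotheses of Theorem \ref{gap}, there is $\delta>0$ with the following
property. For any dispersion laws with means at most $\delta$, every plan within
$\varepsilon/2$ of the infimal cost is periodic of order at most $Q$.
\end{cor}

\begin{pf}
Rates are bounded, so each convolution changes a cumulative flow by at most
$K\delta$. The map (\ref{reflect}) is nonexpansive in the supremum norm. Hence every
queue content changes by at most $K\delta$, at all times and under all plans. Choose
$\delta$ so that $J$ changes by at most $\varepsilon/4$. \qed
\end{pf}

\section{Two-Intersection Examples}

We now show that no rational ratio can be ruled out in advance, and that the
randomness of the rates cannot be dropped. Part (c) uses exponential dispersion,
the continuous-time form of the model in \cite{Robertson69}.

\begin{thm}\label{examples}
In each of the following cases, there is a tandem with $N=2$ and zero transit time
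in which optimal plans exist and all have $C_2/C_1=\kappa$.

(a) $\kappa>0$ is rational, and (A1)--(A3) hold.

(b) $\kappa>0$ satisfies $\inf_{p,q}q^2|\kappa-p/q|>0$, and the rates are constant.
This includes the golden mean.

(c) $\kappa>0$ satisfies $\inf_{p,q}q^3|\kappa-p/q|>0$, the rates are constant, and
the link has exponential dispersion. This includes almost every $\kappa$.
\end{thm}

\begin{pf}
Take $\ell_1=\ell_2=1$. The network has a through route, whose cost we denote by
$U$, and four routes with one light each, one for each phase. Let $\bar U$ be the
mean of $U$ over all offsets.

We first design the four short routes around a given plan $z^0$. Give them constant
rates with $\alpha/h=\theta^0_{i,k}/C_i^0$. Their cost $Y_0$ is finite exactly when
\begin{equation}\label{feas}
\theta_{i,k}/C_i\geq\theta^0_{i,k}/C_i^0\quad\text{for all }i,k .
\end{equation}
This forces $C_i\geq C_i^0$ and $0\leq s_i-s_i^0\leq2(\omega_i^0-\omega_i)$. A queue
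with RED length $R$ then has mean content $\alpha R^2/(2C_i(1-\alpha/h))$. The two
RED lengths at intersection $i$ add up to $C_i+2$. Choose the weights so that its
cost is the left side of the Cauchy--Schwarz inequality
\[
\frac1{C_i}\Big(\frac{R_1^2}{R_1^0}+\frac{R_2^2}{R_2^0}\Big)\geq
\frac{(C_i+2)^2}{C_i(C_i^0+2)} .
\]
Equality holds at $z^0$, and the right side has derivative at least $c$ for
$C_i\geq C_i^0>2$. With $\delta=|(\omega,s)-(\omega^0,s^0)|$, we obtain
\begin{equation}\label{cone}
Y_0(z)\geq Y_0(z^0)+c\,\delta .
\end{equation}

\textbf{Case (a)}: Let the through route satisfy (A1)--(A3), with demand low enough
to be stable under some plan with ratio $\kappa$. Lemmas \ref{smooth} and
\ref{concave} apply to this route alone. At an offset with a contact, the second
difference of $U(z^{\eta})$ is at most $-c\eta$ for small $\eta$. At an offset
without coincidences it is $o(\eta)$. So $U$ depends on the offsets for some such
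plan. We can thus choose $z^0$ with ratio $\kappa$ and
\[
3\Gamma:=\bar U(z^0)-U(z^0)>0 .
\]
As $\omega\to\omega^0$ through ratios other than $\kappa$, Haar measure on
$G(\omega)$ converges to that on $\R^2/\Z^2$. Hence $U\geq\bar U(z^0)-\Gamma$ for
these ratios and all offsets, provided $\delta\leq\delta_0$ for a suitable
$\delta_0>0$. Scale up the weights of the short routes so that
$Y_0\geq Y_0(z^0)+\bar U(z^0)$ when $\delta>\delta_0$.

Now make the slot values of the short routes uniform on small intervals centered at
their constant rates. Their cost $Y$ satisfies $Y\geq Y_0$, since (\ref{path}) is
convex in the rates. Every plan with a ratio other than $\kappa$ therefore costs at
least $Y_0(z^0)+U(z^0)+2\Gamma$.

Lengthening both cycles of $z^0$ slightly, in proportion, gives a plan $z^1$ with
ratio $\kappa$ that can be chosen to satisfy (\ref{feas}) strictly. We may assume
$U(z^1)<U(z^0)+\Gamma$ and $Y_0(z^1)<Y_0(z^0)+\Gamma$. Queue content is monotone in
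each rate, so $Y(z^1)\to Y_0(z^1)$ as the intervals shrink. For small enough
intervals, $z^1$ beats every plan with another ratio. An optimal plan exists by
Theorem \ref{gap}.

\textbf{Case (b)}: Take any $z^0$ with ratio $\kappa$. Give the through route
constant rates $\alpha<h_1<h_2$, with $\alpha$ so small that each GREEN interval
clears its queue under all plans near $z^0$. Let $U$ be its cost with unit weights.
The first queue's cost does not depend on the offsets. The inflow $a(t)\leq h_1$ of
the second queue is eventually $C_1$-periodic and has bounded variation over a
period. Let $A$ be its primitive.

A RED interval of length $R$ starting at time $t$ produces a queue that clears at
time $t+B$, where $B=B(t)$ solves
\[
A(t+B)-A(t)=h_2(B-R).
\]
Since $a\leq h_1<h_2$, the function $B$ is Lipschitz. The area under this queue and
its derivative are
\begin{align*}
\Psi(t)&=\int_0^{B}\big[A(t+v)-A(t)-h_2(v-R)^+\big]dv,\\
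\Psi'(t)&=A(t+B)-A(t)-a(t)B .
\end{align*}
Thus $\Psi'$ has bounded variation, and the $k$th Fourier coefficient of $\Psi$ is
$O(k^{-2})$, uniformly near $z^0$. The formula for $\Psi$ also shows that $\bar U$
is Lipschitz in $(\omega,s)$.

For an irrational ratio, $U=\bar U$. If $C_2/C_1=p/q$ in lowest terms, the RED
intervals sample $\Psi$ at $q$ equally spaced points. Only Fourier indices divisible
by $q$ survive, so $|U-\bar U|\leq Kq^{-2}$. The hypothesis on $\kappa$ gives
$q^{-2}\leq K\delta$. In both cases $U(z)\geq U(z^0)-K\delta$ for small $\delta$.
Since $U\geq0$, this holds for all $\delta$ after enlarging $K$. Give the through
route a weight smaller than $c/K$. By (\ref{cone}), the optimal plans are exactly
those with $\delta=0$.

\textbf{Case (c)}: The transient of the inflow now decays exponentially, and its
periodic limit $a$ has a derivative of bounded variation. Moreover,
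$B'=(a(t+B)-a(t))/(h_2-a(t+B))$ is Lipschitz. So $\Psi''$ has bounded variation, and
$|U-\bar U|\leq Kq^{-3}$. The rest of Case (b) is unchanged. \qed
\end{pf}

With constant rates, an optimal plan can run a queue exactly at capacity. Changing
a cycle then has the first-order cost (\ref{cone}). Random rates move the optimum
away from capacity and give the essentially second-order bound (\ref{loss}), which
is what makes a nearby rational ratio worthwhile.

\section{Conclusions and Future Work}

We have studied fixed-time control in a turn-free SFM satisfying (A1)--(A3). For
tandems, and for networks with rational transit and clearance times, a common
period follows from optimality. All plans outside finitely many rational ratio
vectors lose a fixed amount, and this persists under small changes of the delays
and slight dispersion. The optimal cycles need not be equal, and any rational ratio
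can occur. These results suggest combining IPA with a discrete search over cycle
ratios.

The constants $\varepsilon$ and $Q$ come from compactness, and we have no explicit
bounds on them. For irrational delays in a general network, we do not know whether
the irrational ratios permitted by Theorem \ref{local} can be optimal. Turning
flows, blocking and active bounds on the green lengths are not covered. They
require a replacement for the inequality (\ref{super}) or for the perturbation
$z^{\pm\eta}$.

\end{document}
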